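# A Short Proof of the Space Bounds for Relative Error Order Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lin, Xu, Korn and Wang (ICDE 2006) showed that one scan of a stream of unknown length $N$ suffices to answer any given rank query with relative error $\epsilon$ and confidence $1-\delta$. Their space is $O(\frac1{\epsilon^2}\log\frac1\delta\log\epsilon^2N)$ in the worst case. On independent, identically distributed (i.i.d.) values it is $O(\frac1\epsilon\log(\frac1\epsilon\log\frac1\delta)\frac{\log^{2+\alpha}\epsilon N}{1-1/2^\alpha})$ on average, for $\alpha>0$. We give a short proof of the whole theorem that uses no quantile summary as a black box, no merging and no compaction. Our algorithm stores an element if it is among the $m$ smallest on arrival, and maintains its exact rank. If the stored elements become too sparse or too numerous, it switches once to a standard sampler. A Pólya urn identity bounds the probability of a switch on i.i.d. input. The same proof lowers the exponent $2+\alpha$ in the average bound to $1+\alpha$.

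## 1 Introduction

An order sketch summarizes a data stream so that, given a rank $r$, it can return an element whose rank is close to $r$. When the tail of the distribution is of interest, the error should be at most $\epsilon r$ rather than $\epsilon N$.

Zhang, Lin, Xu, Korn and Wang [15] gave a randomized sketch with this guarantee that needs no bound on $N$. Their main theorem gives two space bounds for a single algorithm. One is quadratic in $1/\epsilon$ and holds for every stream. The other is nearly linear in $1/\epsilon$ and holds on average when the values are i.i.d. Most of the difficulty lies in the second bound. It is obtained by compressing each layer of a sample with a sequence of Greenwald–Khanna summaries [7], whose errors must then be tracked through two rounds of merging. Later sketches [4, 5, 8] achieve nearly linear dependence on every stream, and they too must account for errors accumulated over many compression steps.

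Our starting point is that this accounting can be avoided. If an element is among the $m$ smallest when it arrives, its *exact* rank is available, and one counter keeps that rank exact afterwards. The algorithm can therefore see at every moment whether the elements it holds are dense enough. We prove the following, with $\log x$ standing for $\log_2\max(x,2)$.

**Theorem 1.** *Let $0<\epsilon\le1$, $0<\delta<1$ and $0<\beta\le1$. There is a one-scan, comparison-based randomized algorithm, which is not given $N$, with the following properties for every $N$. The implied constants are absolute.*

*(a) For every fixed stream and every rank $1\le r\le N$, the answer has relative rank error at most $\epsilon$ with probability at least $1-\delta$.*

*(b) For every stream and every outcome of the random choices, the space is $O(\frac1{\epsilon^2}\log\frac1\delta\log\epsilon^2N)$.*

*(c) If the values are i.i.d. from any distribution, or arrive in uniformly random order, the expected space is*
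$$O\Big(\frac1{\beta\epsilon}\log\Big(\frac1\epsilon\log\frac1\delta\Big)\log^{1+\beta}\epsilon N\Big).$$

The contributions of this paper are as follows.

1. We give a short proof of the main theorem of [15], namely its Theorem 6 and Corollary 1 together with the worst case bound. The choice $\beta=1$ implies that theorem for all $\alpha>0$ at once.
2. We replace the compression step by a sketch of exact ranks. The only results we quote without proof are the Chernoff bound and Doob's maximal inequality.
3. The choice $\beta=\min(\alpha,1)$ improves the average bound of [15] by a factor of $\log\epsilon N$.

Section 2 defines the problem, reviews earlier work and proves a lemma on records. Section 3 treats the sampler. Section 4 presents the space reduction and proves Theorem 1. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Background Information

We state the problem, discuss the closest earlier techniques, and collect the probabilistic tools. Table 1 lists the notation.

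**Table 1. Math Notation**

| Notation | Definition |
|---|---|
| $D$, $N$ | the stream seen so far, and its length |
| $t$ | a time, that is, a number of arrivals |
| $\rho_t$ | rank of the $t$th element among the first $t$ |
| $\eta$ | $\epsilon/2$ |
| $k$ | $\lceil 48\eta^{-2}\ln(4/\delta)\rceil$ |
| $q$ | $\lceil(\log k)/\beta\rceil$ |
| $m$ | $\lceil 4q/\eta\rceil$ |
| $\ell_n(t)$ | $n+n\ln\max(1,t/n)$, nondecreasing in both $n$ and $t$ |

### 2.1 Problem Statement

The model is that of [15]. Values come from a totally ordered set, and the stream does not depend on the algorithm's random choices. A query is a rank $r\in\{1,\dots,N\}$. A value is a *relative $\epsilon$-approximate* answer if it occupies some position $r'$ of the sorted stream with $|r'-r|\le\epsilon r$. The *space* is the largest number of tuples held at any moment up to time $N$, where a tuple consists of a value and $O(1)$ integers.

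We are free to order equal values as we wish, and so we treat all elements as distinct. The sampler of Section 3 places a new element after all earlier elements of equal value. The sketch of Section 4.1 places it at a uniformly random position among them, which Section 4.4 implements with counters.

The latter rule has the same distribution as breaking ties by independent uniform tags. Under the hypothesis of Theorem 1(c), the tagged elements are distinct and exchangeable. The stream is then in *random order*, meaning that all $N!$ relative orders are equally likely.

### 2.2 Related Work

**Sampling.** Gupta and Zane [9] obtained relative error by sampling at geometrically decreasing rates, with $N$ known in advance. The multi-layer scheme of [15] removed that assumption and improved the space. The sampler in Section 3 is not new. It is essentially the bottom-$k$ all-distances sketch of Cohen and of Cohen and Kaplan [1, 2, 3], with value in place of distance, and its size analysis follows theirs (see [2, Lemma 2.2]). Related sketches were applied to relative error rank queries in [16]. We include a proof because we need a space bound that always holds.

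**Compression.** Zhang and Wang [14] gave a deterministic sketch of size $O(\frac1\epsilon\log^3\epsilon N)$. Cormode, Karnin, Liberty, Thaler and Veselý [4] introduced relative compactors and obtained, among other bounds, $O(\frac1\epsilon\log^2\epsilon N\log\log\frac1\delta)$. Gribelyuk, Sawettamalya, Wu and Yu [8], and recently Domes and Veselý [5], reached $\tilde O(\frac1\epsilon\log\epsilon N)$ for constant $\delta$. These bounds hold for every stream, and we do not claim to improve on them.

**Records and random order.** The independence of arrival ranks is classical [12]. So is the link between records and Pólya urns (see, e.g., [6]), and the martingale in Lemma 3 is a standard one for that urn. Munro and Paterson [11] maintained the exact ranks of a window of elements to select from a randomly ordered stream.

Two ideas come from [15] itself. These are counting the elements that pass a low-rank filter by a harmonic sum (its Theorem 7), and changing mode when the sketch grows too large (its Remark 1). What we add, and have not found in earlier work, is the use of the records themselves as a relative error sketch that checks its own accuracy.

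### 2.3 Preliminaries

We use two textbook inequalities.

**Chernoff bound** (from [10, Theorem 2.1]). If $X$ is binomial with $EX\le U$, and $0<\lambda\le U$, then $\Pr(X\ge EX+\lambda)$ and $\Pr(X\le EX-\lambda)$ are each at most $\exp(-\lambda^2/(3U))$.

**Doob's inequality** [13, §14.6]. If $(\Phi_t)_{t\le N}$ is a nonnegative submartingale and $\lambda>0$, then $\Pr(\max_t\Phi_t\ge\lambda)\le E\Phi_N/\lambda$.

The $t$th term of a sequence is an *$n$-record* if $\rho_t\le n$. The relative orders of $t$ distinct terms correspond bijectively to the vectors $(\rho_1,\dots,\rho_t)$ with $1\le\rho_s\le s$. Hence, in a random order, the $\rho_s$ are independent and $\rho_s$ is uniform on $\{1,\dots,s\}$.

**Lemma 1.** *Let $n\ge2$ be an integer. For each $t$, let $Z_t$ be the number of $n$-records in a random order of length $t$. Then*
$$EZ_t\le\ell_n(t)\qquad\text{and}\qquad\sum_{t\ge1}\Pr\big(Z_t>3\ell_n(t)\big)\le2e^{-n}.$$

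*Proof.* Write $\ell=\ell_n(t)$. If $t\le n$ then $Z_t=t\le\ell$. If $t>n$ then $EZ_t=n+\sum_{n<s\le t}n/s\le\ell$. Since $Z_t$ is a sum of independent indicators, $E2^{Z_t}\le e^{EZ_t}\le e^\ell$. Markov's inequality gives
$$\Pr(Z_t>3\ell)\le(e/8)^\ell\le e^{-\ell}=e^{-n}(n/t)^n .$$
Finally, $\sum_{t>n}(n/t)^n\le\int_n^\infty(n/x)^n\,dx=n/(n-1)\le2$. □

## 3 Multi-Layer Sampling

This section gives the worst case bound. We describe the sampler and then prove its guarantees.

### 3.1 The Sampler

Each element $x$ receives an independent integer *level* $h(x)\ge0$ with $\Pr(h(x)\ge i)=2^{-i}$. The *layer* $L_i$ consists of the elements seen so far whose level is at least $i$. We keep the $k$ smallest elements of each layer, or the whole layer if it has fewer than $k$.

**Algorithm 1: Sample**

> **Update.** When the $t$th element $x$ arrives:
>
> 1. Draw $h(x)$ and add $x$ to the set $S$, initially empty. Separately, keep the maximum of the stream.
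> 2. Retain an element of $S$ only if, for some $i$, it is among the $k$ smallest elements of $S$ with level at least $i$.
> 3. If $|S|>3\ell_k(t)$, *give up*: store nothing further, and answer all queries arbitrarily.
>
> **Query $r$.** Let $i\ge0$ be the least integer with $r/2^i\le k$, and let $j=\lceil r/2^i\rceil$. Return the $j$th smallest element of $L_i$, or the maximum of the stream if $|L_i|<j$.

After an arrival, the $k$ smallest elements of a layer are found among its previous $k$ smallest and the new element. By induction, until the algorithm gives up, $S$ is exactly the union over $i$ of the $k$ smallest elements of $L_i$. Since $j\le k$, the query can be answered from $S$.

### 3.2 Quality and Space Complexity

**Lemma 2.** *Algorithm 1 always uses at most $3\ell_k(N)+2$ tuples. For every fixed stream and rank $r$, its answer is relative $\eta$-approximate with probability at least $1-\delta$.*

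*Proof.* Step 3 enforces the space bound. For the rest of the proof, consider the run with Step 3 omitted.

We first bound the probability that Step 3 would ever apply. Realize $h(x)$ as $\max\{i:u(x)\le2^{-i}\}$, with the $u(x)$ independent and uniform on $(0,1)$. Fix $t$ and list the first $t$ elements in increasing order. Their $u$-values form a sequence in random order.

If $x\in L_i$, then every element with a smaller $u$-value is also in $L_i$. So if $x$ is among the $k$ smallest elements of $L_i$, fewer than $k$ elements before it in the list have a smaller $u$-value. That is, $u(x)$ is a $k$-record. By Lemma 1, the probability of ever giving up is at most $2e^{-k}\le\delta/2$.

Now consider the query. If $i=0$, the answer is exact. Otherwise $\mu=r/2^i$ exceeds $k/2$, and in particular $\eta\mu\ge1$. There are two ways to fail.

- The answer has rank below $(1-\eta)r$. Then the number $X$ of elements of $L_i$ with rank below $(1-\eta)r$ satisfies $X\ge j\ge\mu$, whereas $EX\le(1-\eta)\mu$.
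- The answer has rank above $(1+\eta)r$, which requires $N>(1+\eta)r$. Then the number $Y$ of elements of $L_i$ with rank at most $(1+\eta)r$ satisfies $Y\le j-1<\mu$, whereas $EY\ge(1+\eta)\mu-\frac12\ge(1+\frac\eta2)\mu$.

In each case a binomial variable of mean at most $2\mu$ deviates by at least $\eta\mu/2$ in a specified direction. By the Chernoff bound, each case has probability at most $\exp(-\eta^2\mu/24)\le\exp(-\eta^2k/48)\le\delta/4$. □

Since $k\ge\epsilon^{-2}$, we have
$$\ell_k(N)=O\Big(\frac1{\epsilon^2}\log\frac1\delta\log\epsilon^2N\Big).\tag{1}$$
Thus Lemma 2 already gives the first result of [15].

## 4 Space Reduction by Records

**Overview of the Algorithm.** We postpone sampling for as long as we can. Until then we keep only the $m$-records of the stream, with their exact ranks. Just before they stop being an adequate sketch, we use them to pass the sampler a rounded copy of the stream seen so far.

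### 4.1 Key Observations

The *record sketch* holds pairs (element, current rank). It also holds a sentinel $+\infty$, whose rank at time $t$ is $t+1$.

**Algorithm 2: Record**

> **Update.** When $x$ arrives:
>
> 1. Add 1 to the rank of every stored element larger than $x$.
> 2. Let $c$ be the number of stored elements smaller than $x$. If $c<m$, store $(x,c+1)$.

**The ranks are exact.** Ranks never decrease, so the $m$ smallest elements seen so far are all $m$-records. By induction they are stored. Hence $c<m$ holds exactly when $\rho_t\le m$, and in that case $\rho_t=c+1$. The sketch therefore holds precisely the $m$-records, with their true ranks. Let $Z_t$ be their number at time $t$.

**Gaps are never split.** We denote two consecutive stored elements, the sentinel included, by their current ranks $(a,b)$, where $a<b$. If $a<m$ then $b=a+1$. If $a\ge m$ we call the pair a *gap*, and we call the gap *wide* if $b-a>\eta a$.

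The first gap is $(m,m+1)$, at time $m$. An element stored at a time $t>m$ has $\rho_t\le m$. It therefore lies below every existing gap, and its arrival creates exactly one new gap, again $(m,m+1)$. Each existing gap evolves by the rule
$$(a,b)\ \longmapsto\ \begin{cases}(a+1,\,b+1)&\text{if }\rho_t\le a,\\ (a,\,b+1)&\text{if }a<\rho_t\le b,\\ (a,\,b)&\text{if }\rho_t>b.\end{cases}\tag{2}$$

**Example 1.** *For illustration take $m=2$ and the stream $5,8,3,9,4,7,1,6$. The stored values are $1,3,4,5,8$, with ranks $1,2,3,4,7$. The gaps are $(2,3)$, $(3,4)$, $(4,7)$ and $(7,9)$.*

In a random order, rule (2) is a Pólya urn with $a$ balls of one colour and $b-a$ of the other. This gives the main estimate of the paper.

**Lemma 3.** *If Algorithm 2 runs on a stream in random order, then the probability that some gap is wide at some time $t\le N$ is at most $2^{-q}\ell_m(N)$.*

*Proof.* Assume $N\ge m$, as otherwise there are no gaps. Give a gap $(a,b)$ with $g=b-a$ the weight
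$$W(a,b)=\frac{g(g+1)\cdots(g+q-1)}{b(b+1)\cdots(b+q-1)} .$$
A new gap has weight $W_0=W(m,m+1)\le(q/m)^q\le(\eta/4)^q$. A wide gap has $g/b>\eta/(1+\eta)\ge\eta/2$, so its weight is at least $(g/b)^q\ge(\eta/2)^q$.

Given $\rho_1,\dots,\rho_{t-1}$, the first two cases of (2) have probabilities $a/t$ and $g/t$. They multiply the weight by $\frac b{b+q}$ and by $\frac{g+q}g\cdot\frac b{b+q}$, respectively. Since
$$a\cdot\frac b{b+q}+g\cdot\frac{g+q}g\cdot\frac b{b+q}=b=a+g,$$
the weight of an existing gap is unchanged in conditional expectation.

Each new gap adds $W_0$. The total weight $\Phi_t$ of all gaps, for $m\le t\le N$, is therefore a nonnegative submartingale with
$$E\Phi_N=W_0\,E(Z_N-m+1)\le(\eta/4)^q\,\ell_m(N),$$
by Lemma 1. Doob's inequality with $\lambda=(\eta/2)^q$ completes the proof. □

### 4.2 The Algorithm

If $m>k$, we simply run Algorithm 1. Otherwise we proceed as follows.

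**Algorithm 3: Record, then Sample**

> **Phase 1.** Run Algorithm 2. Answer a query $r$ by the stored element of largest rank not exceeding $r$. End the phase at the first time $T$ at which, after the update, some gap is wide or $Z_T>3\ell_m(T)$.
>
> **Phase 2.** For each consecutive pair $(a,b)$, in increasing order, feed Algorithm 1 with $b-a$ copies of the element of rank $a$. Discard the record sketch.
>
> **Phase 3.** Pass all further elements and queries to Algorithm 1.

We set $T=\infty$ if Phase 1 never ends. Phase 2 feeds exactly $T$ elements. In effect, it replaces each of the first $T$ elements by the largest stored element not exceeding it.

### 4.3 Precision and Space Complexity

No gap is wide before time $T$. One step of (2) increases $b-a$ by at most 1 and does not decrease $a$. New gaps, and pairs that are not gaps, have $b-a=1$. So at all times up to and including $T$, every consecutive pair satisfies
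$$b-a-1\le\eta a.\tag{3}$$

*Proof of Theorem 1.* Put $\Lambda=\log\epsilon N\ge1$. Since $m,k\ge1/\epsilon$, we have $\ell_m(N)=O(m\Lambda)$ and $\ell_k(N)=O(k\Lambda)$. Also $m=O(\frac1{\beta\epsilon}\log(\frac1\epsilon\log\frac1\delta))$, so for (c) it suffices to prove the bound $O(m\Lambda^{1+\beta})$. If $m>k$, all three parts follow from Lemma 2 and (1). Assume now that $m\le k$.

**(a)** Condition on the tie-breaking of Phase 1. This fixes $T$ and the stream $D'$ fed to Algorithm 1, independently of the levels.

If $N<T$, take the consecutive pair with $a\le r<b$. The answer has rank $a$, and $r-a\le\eta a\le\epsilon r$ by (3).

If $N\ge T$, suppose the answer has rank $j$ in $D'$ and is, or is a copy of, the element $x$ of rank $s$ in $D$. We claim that
$$s\le j\le(1+\eta)s.\tag{4}$$
Replacement only moves elements down, so the $s-1$ elements below $x$ stay below it. This gives $j\ge s$.

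An element above $x$ can be replaced by an element at most $x$ only if its replacement is the largest stored element not exceeding $x$. All such elements thus lie strictly inside a single consecutive pair $(a,b)$ of time $T$, and this pair has $a\le s$. By (3) there are at most $\eta s$ of them. This proves (4).

By Lemma 2, $|j-r|\le\eta r$ with probability at least $1-\delta$. In that event, (4) gives
$$(1-\epsilon)r\le\frac{1-\eta}{1+\eta}\,r\le s\le(1+\eta)r\le(1+\epsilon)r.$$

**(b)** The record sketch never holds more than $3\ell_m(N)+2$ tuples, and the sampler never holds more than $3\ell_k(N)+2$. Since $m\le k$, the total is $O(\ell_k(N))$, and (1) applies.

**(c)** The sampler occupies space only if $T\le N$. Let $p$ be the probability of this event. Apply Lemmas 1 and 3 to Algorithm 2 run on the whole stream. Since $m\ge q$,
$$p\le2^{-q}\ell_m(N)+2e^{-m}=O(2^{-q}m\Lambda).$$
As $p\le1$, $\beta\le1$ and $2^{q\beta}\ge k$, it follows that $p\le p^\beta=O(m\Lambda^\beta/k)$. The expected space is therefore at most
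$$O(m\Lambda)+p\cdot O(k\Lambda)=O(m\Lambda^{1+\beta}).\qquad\square$$

### 4.4 Final Notes

**Remark 1.** *Random tie-breaking needs only counters.* If the first occurrence of a value $v$ is discarded, then at least $m$ elements have smaller values, so every later occurrence is discarded too. Every stored value has therefore been stored since its first occurrence. From that moment we maintain the number $c_v$ of elements with smaller value and the number $n_v$ of occurrences of $v$.

A new occurrence of a stored value $v$ draws $\rho_t$ uniformly from $\{c_v+1,\dots,c_v+n_v+1\}$. It precedes exactly those stored elements whose rank is at least $\rho_t$. An element whose value is not stored ties with no stored element, so it needs no random choice.

**Remark 2.** *Integers of $O(\log(N+k))$ bits suffice.* Only the levels could be longer. Let Algorithm 1 also give up when the level of its $t$th element exceeds $t+k$. The probability of ever giving up is then at most $2e^{-k}+2^{-k}$, which is still below $\delta/2$.

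## 5 Comparison with Earlier Proofs

The proof in [15] rests on the size bound for the Greenwald–Khanna summary and on a theorem for merging such summaries. It also needs a cut-off filter in each layer, a division of the filtered elements into blocks of doubling length, and a summable schedule of precisions for those blocks.

The shortest alternative route we know in the literature goes through the $O(\frac1\epsilon\log^2\epsilon N\log\log\frac1\delta)$ bound of [4], since the deterministic bound of [14] implies the average bound of [15] only for $\alpha\ge1$. The proof in [4] uses a compaction schedule and a charging argument for it. It then needs a level-by-level bound on ranks, a sub-Gaussian error estimate, a separate treatment of the top levels, and a device for unknown $N$. The sketches of [5, 8] add dynamic allocation of space among levels. All of this yields bounds for arbitrary streams, which is more than the average bound asks for. For fixed $\epsilon$ and $\delta$, however, these bounds grow faster than $\log N$, so part (b) still requires a further argument.

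In the present proof, the record sketch has no rank error and the switch rounds each element once. Lemma 1 bounds the size of both sketches, and no parameter is ever retuned as $N$ grows. The only other estimate needed for the average bound is Lemma 3.

## 6 Conclusions

We have proved the accuracy guarantee and both space bounds of [15] from a count of records, a Chernoff bound and an urn martingale. The argument also saves a factor of $\log\epsilon N$ in the average bound. As in [15], the confidence applies to each query separately, and the average bound assumes random input. We have not optimized update time; in particular, Phase 2 replays $T$ elements in a single step. It would be interesting to know whether an equally short argument gives expected space $O(\frac1\epsilon\log\epsilon N)$ on random orders while keeping the worst case guarantees.

## References

[1] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS* 55, 1997.

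[2] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. arXiv:1306.3284.

[3] E. Cohen and H. Kaplan. Summarizing data using bottom-k sketches. In *PODC*, 2007.

[4] G. Cormode, Z. Karnin, E. Liberty, J. Thaler, and P. Veselý. Relative error streaming quantiles. *JACM* 70, 2023. arXiv:2004.01668.

[5] T. Domes and P. Veselý. Almost optimal relative error streaming quantiles with full mergeability. arXiv:2610.18347, 2026.

[6] A. Gnedin. Coherent random permutations with record statistics. arXiv:math/0611538, 2006.

[7] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. In *SIGMOD*, 2001.

[8] E. Gribelyuk, P. Sawettamalya, H. Wu, and H. Yu. Near-optimal relative error streaming quantile estimation via elastic compactors. In *SODA*, 2025.

[9] A. Gupta and F. Zane. Counting inversions in lists. In *SODA*, 2003.

[10] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

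[11] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *TCS* 12, 1980.

[12] A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* 8, 1962.

[13] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[14] Q. Zhang and W. Wang. An efficient algorithm for approximate biased quantile computation in data streams. In *CIKM*, 2007.

[15] Y. Zhang, X. Lin, J. Xu, F. Korn, and W. Wang. Space-efficient relative error order sketch over data streams. In *ICDE*, 2006.

[16] Y. Zhang, X. Lin, Y. Yuan, M. Kitsuregawa, X. Zhou, and J. X. Yu. Duplicate-insensitive order statistics computation over data streams. *IEEE TKDE* 22(4), 2010.
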